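# Reversing Truncation: A Calibration-Preserving Multiclass Extension of Binary Margin Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott (2024) describe a multiclass loss by a symmetric template. They remove classes by an operation called truncation, which ends at a binary margin loss. We ask whether truncation can be reversed by a single rule that never loses classification-calibration, and show that it can. The rule is explicit, is linear in the binary loss, and preserves convexity. For every convex or monotone binary loss, with no continuity or differentiability assumption, the $k$-class loss is classification-calibrated if and only if the binary loss is. For convex losses we determine its calibration function up to absolute constants. The rule sorts the class scores, and we show that a fixed label code cannot replace the sorting. A code that preserves the calibration of all convex binary losses needs $k(k-1)/2$ real outputs, the number used by one-versus-one. Our rule uses $k-1$.

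## 1 Introduction

A binary classifier is usually trained by applying a function $\phi:\mathbb R\to\mathbb R_{\ge0}$ to the margin of each example. The choice of $\phi$ is well understood. For instance, a convex $\phi$ is classification-calibrated exactly when $\phi'(0)$ exists and is negative (Bartlett et al., 2006).

With $k\ge3$ classes, one usually keeps $\phi$ and applies it to several linear functions of the class scores, such as their pairwise differences. The standard recipes can all turn a calibrated binary loss into an uncalibrated multiclass loss (Tewari and Bartlett, 2007). Each therefore comes with its own additional hypotheses on $\phi$.

Wang and Scott (2024) give a canonical passage in the opposite direction. They express a $k$-class loss through a symmetric function of $k-1$ relative margins, called its *template*. Sending one margin to $+\infty$ *truncates* the template to $k-1$ classes, and repeated truncation leaves a binary margin loss. This suggests a question that, to our knowledge, has not been asked:

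> *Does truncation have a linear right inverse that preserves both convexity and classification-calibration?*

We construct one. It sorts the scores, contrasts each score with those above it, and applies $\phi$ to the contrasts. For three classes with $v_1\ge v_2\ge v_3$, put $D_2=v_1-v_2$ and $D_3=v_1+v_2-2v_3$. The losses of the three labels are

$$
\phi(D_2)+\tfrac13\phi(D_3),\qquad 
\phi(-D_2)+\tfrac13\phi(D_3),\qquad 
\tfrac13\phi(D_2)+\tfrac13\phi(-D_2)+\tfrac23\phi(-D_3).
$$

### 1.1 Our contributions

• **Theorem 2.4: a right inverse of truncation that preserves convexity.** The extension truncates back to $\phi$. Although its coefficients depend on the order of the scores, it is convex whenever $\phi$ is.

• **Theorems 3.1 and 3.2: calibration is preserved exactly.** For every unimodal $\phi$, the extension is calibrated if and only if $\phi$ is. The exponent in the binary excess risk bound is preserved. A square-root bound is preserved with a constant independent of $k$.

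• **Theorem 4.1: a differentiable variant.** For convex nonincreasing $\phi$, a small change to the formula preserves differentiability as well.

• **Theorem 5.2: one-versus-one is a smallest universal label code.** A fixed code that works for all calibrated convex $\phi$ has dimension at least $k(k-1)/2$, whatever decoder is used. This bound is attained.

### 1.2 Background

A loss $\mathcal L=(\mathcal L_1,\dots,\mathcal L_k):\mathbb R^k\to\mathbb R^k$ is a *PERM loss* if it is permutation equivariant and depends only on differences of scores. Equivalently, $\mathcal L_y(\mathbf v)=\psi((v_y-v_j)_{j\ne y})$ for a symmetric template $\psi:\mathbb R^{k-1}\to\mathbb R$ (Wang and Scott, 2024, Theorem 2.5). The *truncation* of $\psi$ is $\mathsf{trunc}[\psi](\mathbf w)=\lim_{\lambda\to\infty}\psi(\lambda,\mathbf w)$.

For a probability vector $\mathbf p$, let $C_{\mathbf p}(\mathbf v)=\sum_y p_y\mathcal L_y(\mathbf v)$ and $C^*_{\mathbf p}=\inf_{\mathbf v}C_{\mathbf p}(\mathbf v)$. The smallest conditional excess risk of predicting $y$ is

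$$
\mathsf{gap}(\mathbf p,y)=\inf\{C_{\mathbf p}(\mathbf v):v_y=\max\mathbf v\}-C_{\mathbf p}^* .
$$

**Definition 1.1** (Zhang, 2004). The loss $\mathcal L$ is *classification-calibrated* (CC) if $\mathsf{gap}(\mathbf p,y)>0$ whenever $p_y<\max\mathbf p$. A binary loss $\phi$ is CC if $(\phi(v_1-v_2),\phi(v_2-v_1))$ is.

When $\mathcal L$ is CC, driving its risk to the infimum drives the 01-risk of the argmax classifier to the Bayes risk. We measure the strength of a binary loss by

$$
\delta(\theta)=H(0)-H(\theta),\qquad H(\theta)=\inf_{t\in\mathbb R}\Big\{\tfrac{1+\theta}2\phi(t)+\tfrac{1-\theta}2\phi(-t)\Big\},\qquad\theta\in[0,1].
$$

The function $\delta$ is convex and $\delta(0)=0$. For convex CC losses it is the optimal excess risk transform of Bartlett et al. (2006).

### 1.3 Related work

• **Extensions of binary losses.** Zhang (2004) gives sufficient conditions for several recipes. They ask for differentiability away from the origin. For the loss of Lee et al. (2004), for example, $\phi$ should be convex and differentiable on $(-\infty,0]$, with $\phi'(0)<0$. Tewari and Bartlett (2007) show that kinks can destroy calibration. Wang and Scott (2023) treat nonconvex $\phi$ that are differentiable everywhere, and Wang and Scott (2024) treat twice differentiable, strictly convex templates.

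Closest in aim are Ávila Pires and Szepesvári (2016), who reduce multiclass calibration functions to binary ones under further conditions on the loss. Tan and Zhang (2022) extend binary proper scoring rules by pairwise sums, and Mohri and Zhong (2026) extend a particular family of smooth losses. Our result requires nothing beyond binary calibration and unimodality.

• **Losses on sorted scores.** Usunier et al. (2009) and Reddi et al. (2019) attach rank-dependent weights to individual scores or pairwise differences. We use the Helmert contrasts of the sorted scores instead. These contrasts also determine the support of sparsemax (Martins and Astudillo, 2016). They underlie the calibrated hinge loss of Fathony et al. (2016) and Duchi et al. (2018), which suggested our weights.

Our analysis uses two known ideas. One is the mixture representation of binary Bayes risks (Schervish, 1989). The other is that isotonic regression is optimal for all binary proper losses at once (Barlow et al., 1972; Brümmer and du Preez, 2013).

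• **Label codes.** Allwein et al. (2000) combine output codes with margin losses, and Ramaswamy et al. (2014) study the consistency of such methods. One-versus-one voting goes back to Friedman (1996). Every convex calibrated loss needs at least $k-1$ outputs (Ramaswamy and Agarwal, 2016). We know of no earlier quadratic lower bound for codes that must work with every calibrated binary loss.

### 1.4 Notations

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, and $\mathbf e_j$ for the $j$-th basis vector. For $S\subseteq[k]$, let $p(S)=\sum_{j\in S}p_j$. The sorted scores are $v_{(1)}\ge\dots\ge v_{(k)}$. Each ordering of the classes defines a *chamber*, the closed set of score vectors that are nonincreasing in that order. Binary losses are finite and nonnegative, although the formulas below make sense for any real-valued $\phi$.

## 2 The sorted contrast extension

The *contrasts* of $\mathbf v\in\mathbb R^k$ are

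$$
D_i=\sum_{j<i}\big(v_{(j)}-v_{(i)}\big),\qquad i\in[k].
$$

We have $D_1=0$ and $D_{i+1}-D_i=i\,(v_{(i)}-v_{(i+1)})$. Hence, as $\mathbf v$ ranges over a chamber, the contrasts range over all sequences $0\le D_2\le\dots\le D_k$.

**Definition 2.1** (Sorted contrast extension). If the label $y$ has rank $r$ in $\mathbf v$, set

$$
\mathcal L^\phi_y(\mathbf v)=\sum_{2\le i<r}\frac{2\,[\phi(D_i)+\phi(-D_i)]}{i(i+1)}
+\mathbb I\{r\ge2\}\,\frac{2\,\phi(-D_r)}{r}
+\sum_{r<i\le k}\frac{2\,\phi(D_i)}{i(i-1)} .\tag{1}
$$

The coefficients of $\phi$ in (1) are nonnegative and add up to $2-2/k$. Evaluating the loss takes one sort and $O(k)$ evaluations of $\phi$.

**Example 2.2.** Let $\phi(t)=\mathbb I\{t\le0\}$. When there are no ties, $\mathcal L^\phi_y(\mathbf v)=\mathbb I\{r\ge2\}$. Thus the binary 01-loss extends to the multiclass 01-loss.

**Example 2.3.** The hinge loss $(1-t)_+$ extends to a piecewise linear loss that vanishes exactly when all relative margins are at least $1$. When $r=1$, it equals twice the loss of Fathony et al. (2016).

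**Theorem 2.4.** *The value of (1) does not depend on how ties are broken, and $\mathcal L^\phi$ is a PERM loss. Its template $\psi^\phi_k$ has the following properties.*

1. *The map $\phi\mapsto\psi^\phi_k$ is linear, and $\psi_2^\phi=\phi$.*
2. *If $\phi(t)\to0$ as $t\to\infty$, then $\mathsf{trunc}[\psi^\phi_k]=\psi^\phi_{k-1}$ for $k\ge3$.*
3. *$\psi^\phi_k$ is convex if and only if $\phi$ is convex.*
4. *If $\phi$ is convex and nonincreasing, then $\psi^\phi_k$ is nonincreasing in each coordinate. If $\phi$ is also $B$-Lipschitz, then $\psi^\phi_k$ is $2B$-Lipschitz in the $\ell_\infty$ norm.*

The proof is in Appendix A. Convexity is clear inside each chamber. The weights in (1) are chosen so that slopes never drop on crossing from one chamber to the next.

## 3 Classification-calibration and excess risk

Call $\phi$ *unimodal* if, for some $t_0\in[-\infty,\infty]$, it is nonincreasing on $\{t\le t_0\}$ and nondecreasing on $\{t\ge t_0\}$. All convex functions and all monotone functions are unimodal. The following is our main result.

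**Theorem 3.1.** *Let $\phi$ be unimodal and $k\ge2$. Then $\mathcal L^\phi$ is classification-calibrated if and only if $\phi$ is.*

In particular, for convex $\phi$ the criterion of Bartlett et al. (2006) carries over unchanged: $\mathcal L^\phi$ is CC if and only if $\phi'(0)$ exists and is negative. By linearity, these calibrated losses are closed under addition and positive scaling. They include the extensions of the hinge, logistic and square losses.

To state a quantitative version, define for $\epsilon\in(0,1]$

$$
\delta_k(\epsilon)=\inf\{\mathsf{gap}(\mathbf p,y):\max\mathbf p-p_y=\epsilon\},
\qquad
m_k(\epsilon)=\epsilon^2\min_{\epsilon/4\le s\le\min\{1,k\epsilon\}}\frac{\delta(s)}{s^2},
$$

where the gap is that of $\mathcal L^\phi$. Thus $\delta_k$ is the multiclass calibration function, while $m_k$ is computed from the binary loss alone.

**Theorem 3.2.** *If $\phi$ is unimodal and CC, then*

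$$
\delta_k(\epsilon)\ \ge\ \frac{m_k(\epsilon)}{16}\ \ge\ \frac{\delta(\epsilon/4)}{4k}.
$$

*If $\phi$ is also convex, then $\delta_k(\epsilon)\le\delta(\epsilon)$ and $\delta_k(\epsilon/4)\le m_k(\epsilon)/2$.*

For convex losses this determines $\delta_k$ up to absolute constants in its value and its argument. For the hinge loss, $\delta(s)=s$ and $m_k(\epsilon)=\max\{\epsilon/k,\epsilon^2\}$.

**Corollary 3.3.** *Let $\phi$ be unimodal and CC. For any distribution and any measurable score function, let $\mathcal E_{\mathcal L}$ be the excess $\mathcal L^\phi$-risk and $\mathcal E_{01}$ the excess 01-risk of the argmax classifier. Then*

$$
\delta(\mathcal E_{01}/4)\le4k\,\mathcal E_{\mathcal L}.
$$

*If $\delta(s)\ge\kappa s^2$ on $[0,1]$ for some $\kappa>0$, then $\mathcal E_{01}\le4\sqrt{\mathcal E_{\mathcal L}/\kappa}$ for every $k$.*

The last hypothesis holds for the logistic, exponential and square losses.

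These results are proved in Appendix B. On a chamber, the conditional risk is a sum of $k-1$ binary risks, linked only by the constraint $D_2\le\dots\le D_k$. Its infimum can therefore be computed exactly by isotonic regression. The argument takes no derivative of $\phi$ and needs no minimizer.

## 4 A differentiable variant

Even for smooth $\phi$, the loss (1) can have kinks where two scores below the top are tied. These can be removed. Let $\tilde{\mathcal L}^\phi$ be given by (1) with each $D_i$ *in the first sum* replaced by

$$
E_{ri}=\big(D_i-v_{(i)}+v_{(r)}\big)_+ .
$$

**Theorem 4.1.** *Let $\phi$ be convex and nonincreasing. Then $\tilde{\mathcal L}^\phi$ is a convex PERM loss that satisfies items 1 and 2 of Theorem 2.4. It is differentiable if $\phi$ is. It is CC if and only if $\phi$ is, and in that case*

$$
\mathsf{gap}(\mathbf p,y)\ge8\,\delta\big((\max\mathbf p-p_y)/(8k)\big).
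$$

The proof is in Appendix C.

## 5 Fixed label codes: a quadratic lower bound

The linear functions to which (1) applies $\phi$ change with the order of the scores. We now consider recipes in which they do not.

**Definition 5.1.** A *label code of dimension $d$* consists of finitely many affine functions $a_r:\mathbb R^d\to\mathbb R$ and weights $w_{yr}\ge0$. It sends $\phi$ to the loss

$$
\mathcal L_y(\mathbf u)=\sum_r w_{yr}\,\phi(a_r(\mathbf u)).
$$

The code is *calibrated for $\phi$* if there is a decoder $\mathsf{dec}:\mathbb R^d\to[k]$, which may depend on $\phi$, such that for all $\mathbf p$

$$
\inf\{C_{\mathbf p}(\mathbf u):p_{\mathsf{dec}(\mathbf u)}<\max\mathbf p\}>C^*_{\mathbf p}.
$$

No symmetry is assumed. The definition covers one-versus-all, error-correcting output codes, the loss of Lee et al. (2004), and any matrix label code with the template $\sum_j\phi(z_j)$. It also covers *one-versus-one*, which has one free coordinate $u_{ij}=-u_{ji}$ for each pair of classes and $\mathcal L_y(\mathbf u)=\sum_{j\ne y}\phi(u_{yj})$.

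**Theorem 5.2.** *If a label code is calibrated for every convex, decreasing, CC binary loss, then $d\ge k(k-1)/2$. One-versus-one has $d=k(k-1)/2$ and is calibrated for every CC binary loss.*

The proof is in Appendix D. For $k\ge3$, it follows that no label code on the $k-1$ relative margins has the property in Theorem 3.1. Sorting lowers the required dimension from $k(k-1)/2$ to $k-1$, the minimum for any convex calibrated loss.

## 6 Discussion and future directions

Truncation can be reversed without losing convexity or calibration. The failure of the additive recipes is explained by Theorem 5.2: they use fixed codes with too few outputs.

• **Beyond unimodal losses.** Our proof needs the odd part of $\phi$ to be monotone after clipping. We do not know whether some linear, convexity-preserving extension preserves the calibration of every measurable $\phi$.

• **Higher smoothness.** Theorem 4.1 preserves one derivative. An extension that also preserves two derivatives and strict convexity would connect our results to the totally regular losses of Wang and Scott (2024).

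• **Restricted models.** Our excess risks are relative to all measurable score functions. The behavior of (1) on restricted classes remains to be studied.

## References

E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 2000.

B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

R. Barlow, D. Bartholomew, J. Bremner, and H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

N. Brümmer and J. du Preez. The PAV algorithm optimizes binary proper scoring rules. arXiv preprint, 2013.

J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.

R. Fathony, A. Liu, K. Asif, and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. *NeurIPS*, 2016.

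J. Friedman. Another approach to polychotomous classification. Technical report, Stanford University, 1996.

Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. *JASA*, 2004.

A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

H. Ramaswamy, B. S. Babu, S. Agarwal, and R. Williamson. On the consistency of output code based learning algorithms for multiclass learning problems. *COLT*, 2014.

S. Reddi, S. Kale, F. Yu, D. Holtmann-Rice, J. Chen, and S. Kumar. Stochastic negative mining for learning with large output spaces. *AISTATS*, 2019.

M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

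Z. Tan and X. Zhang. On loss functions and regret bounds for multi-category classification. *IEEE Transactions on Information Theory*, 2022.

A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 2007.

N. Usunier, D. Buffoni, and P. Gallinari. Ranking with ordered weighted pairwise classification. *ICML*, 2009.

Y. Wang and C. Scott. On classification-calibration of Gamma-Phi losses. *COLT*, 2023.

Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR*, 2024. arXiv:2311.17778.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## Appendix A. Proof of Theorem 2.4

Write $L_r$ for the right side of (1). Subtraction gives, for $1\le r<k$,

$$
L_{r+1}-L_r=\frac{2}{r+1}\big[\phi(-D_{r+1})-\phi(-D_r)\big]+\frac2{r(r+1)}\big[\phi(D_r)-\phi(D_{r+1})\big].\tag{2}
$$

This vanishes when $v_{(r)}=v_{(r+1)}$, so tie-breaking is irrelevant. The PERM property and item 1 are now immediate.

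*Item 2.* Send the score of a class other than $y$ to $-\infty$. That class eventually has rank $k$. Then $D_2,\dots,D_{k-1}$ are the contrasts of the remaining classes, and the only additional term is a multiple of $\phi(D_k)$, where $D_k\to\infty$.

*Item 3.* For $|t|<2T$, the loss $\mathcal L_1^\phi(t/2,-t/2,-T,\dots,-T)$ equals $\phi(t)$ plus a term independent of $t$. So convexity of $\mathcal L^\phi$ implies convexity of $\phi$.

Conversely, let $\phi$ be convex. By mollifying and taking pointwise limits, we may assume $\phi$ is continuously differentiable. Then $\mathcal L_y^\phi$ is continuous, and on each chamber it agrees with a differentiable convex function.

By continuity, it suffices to prove convexity on segments whose endpoints have no ties and whose other points have at most one tied pair. Such segments are dense, because points with two tied pairs lie in finitely many subspaces of codimension two. We must show that the slope along such a segment does not drop at a tie.

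Suppose classes $j$ and $l$ are tied at ranks $i$ and $i+1$. The formulas on the two sides agree on the wall $v_j=v_l$, so their gradients differ by a multiple of $\mathbf e_j-\mathbf e_l$. The jump in slope therefore has the sign of $J$, the sum of the one-sided derivatives of $\mathcal L_y^\phi$ in the directions $\pm(\mathbf e_j-\mathbf e_l)$.

In either direction, $v_{(i)}$ rises and $v_{(i+1)}$ falls at unit rate. Hence $D_i$ changes at rate $-(i-1)$, $D_{i+1}$ changes at rate $i+1$, and the other contrasts are constant. Put $D=D_i=D_{i+1}$ and $\sigma=\phi'(D)-\phi'(-D)\ge0$. The rate of change of $L_r$ is

$$
\begin{cases}
0 & r<i,\\[2pt]
\frac2i\phi'(D)+\frac{2(i-1)}i\phi'(-D) & r=i,\\[2pt]
-\frac{2(i-1)}{i(i+1)}\sigma-2\phi'(-D) & r=i+1,\\[2pt]
\frac{4\sigma}{i(i+1)(i+2)} & r>i+1 .
\end{cases}\tag{3}
$$

If $y\notin\{j,l\}$, then $J$ is twice the first or the last entry. If $y\in\{j,l\}$, then $y$ has rank $i$ in one direction and $i+1$ in the other. So $J$ is the sum of the middle entries, which is $4\sigma/(i(i+1))$. In all cases $J\ge0$.

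*Item 4.* By the argument for item 2, $\psi_k^\phi$ has a finite limit as any one coordinate tends to $+\infty$. Being convex, it is nonincreasing in that coordinate.

By monotonicity, it suffices to check the Lipschitz bound along the all-ones direction, which corresponds to moving $v_y$ alone. This changes $D_r$ at speed $r-1$, changes $D_i$ at speed $1$ for $i>r$, and fixes the other contrasts. So the loss changes at speed at most $B\big(\frac{2(r-1)}r+\frac2r-\frac2k\big)\le2B$. ∎

## Appendix B. Proofs for Section 3

### B.1 Reduction to nonincreasing losses

Suppose first that $t_0\le0$, so that $\phi$ is nondecreasing on $[0,\infty)$. Take $\mathbf p=\mathbf e_1$. If $v_1=\max\mathbf v$, then $\mathcal L^\phi_1(\mathbf v)\ge\mathcal L^\phi_1(\mathbf 0)$, and class 2 is a maximizer of $\mathbf 0$. Otherwise, we can relabel the classes $2,\dots,k$ so that class 2 is on top, without changing $\mathcal L_1^\phi$. Hence $\mathsf{gap}(\mathbf e_1,2)=0$ for every $k\ge2$, and neither $\phi$ nor $\mathcal L^\phi$ is CC.

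Suppose next that $0<t_0<\infty$, and let $\bar\phi(t)=\phi(\min\{t,t_0\})$. Then $\bar\phi\le\phi$. Replacing each $D_i$ by $\bar D_i=\min\{D_i,t_0\}$ keeps the contrasts ordered, and $\phi(\pm\bar D_i)\le\bar\phi(\pm D_i)$. So $\phi$ and $\bar\phi$ give the same infimum of $C_{\mathbf p}$ on every chamber, for every $k\ge2$. They therefore have the same gaps and the same $\delta$. If $\phi$ is convex, so is $\bar\phi$.

For the rest of this appendix we may thus assume that **$\phi$ is nonincreasing**.

### B.2 The binary problem

For $t\ge0$ and $\theta\in[-1,1]$, define

$$
g(t)=\frac{\phi(-t)-\phi(t)}2,\qquad h(t)=\frac{\phi(t)+\phi(-t)}2-\phi(0),
$$

$$
G(\theta,t)=\theta g(t)-h(t),\qquad V(\theta)=\sup_{t\ge0}G(\theta,t).
$$

The function $g$ is nonnegative and nondecreasing. The function $V$ is convex, nondecreasing and lower semicontinuous, with $V(-1)=0$ and $V\le\phi(0)$. It is therefore continuous, and there is a nonnegative measure $\rho$ on $[-1,1)$ with

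$$
V(\theta)=\int(\theta-c)_+\,\rho(dc).
$$

For $s\ge0$ we have $V(s)=\phi(0)-H(s)$, so

$$
\delta(s)=V(s)-V(0)=\int(s-c_+)_+\,\rho(dc).\tag{4}
$$

When $k=2$ and the probabilities differ by $\epsilon$, the gap of the less likely class is $V(\epsilon)-V(-\epsilon)$. By monotonicity and convexity, this lies between $\delta(\epsilon)$ and $2\delta(\epsilon)$. Hence

$$
\phi\text{ is CC}\iff\delta>0\text{ on }(0,1].\tag{5}
$$

### B.3 The minimal risk on a chamber

For nonempty $S\subseteq[k]$, define

$$
K_c(S)=(1-c)\frac{p(S)}{|S|}-2c\,\frac{1-p(S)}{|S|+1}.
$$

**Lemma B.1.** *Fix an ordering of the classes, and let $S_n$ be the set of its first $n$ classes. The infimum of $C_{\mathbf p}$ over the corresponding chamber is*

$$
\Big(2-\frac2k\Big)\phi(0)+\frac{2V(1)}k-2\int\max_{n\in[k]}K_c(S_n)\,\rho(dc).
$$

*Proof.* Put $P_n=p(S_n)$. By (1), on the chamber $C_{\mathbf p}=\sum_{i=2}^k[A_i\phi(D_i)+B_i\phi(-D_i)]$, where

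$$
A_i=\frac{2P_{i-1}}{i(i-1)}+\frac{2(1-P_i)}{i(i+1)},\qquad 
B_i=\frac{2(P_i-P_{i-1})}{i}+\frac{2(1-P_i)}{i(i+1)}.
$$

These coefficients telescope:

$$
A_i-B_i=\frac{2P_{i-1}}{i-1}-\frac{2P_i}{i},\qquad B_i=\frac{2(1-P_{i-1})}{i}-\frac{2(1-P_i)}{i+1}.
$$

Let $M_i=A_i+B_i>0$ and $\theta_i=(A_i-B_i)/M_i\in[-1,1]$. Then

$$
C_{\mathbf p}=\Big(2-\frac2k\Big)\phi(0)-\sum_{i=2}^kM_iG(\theta_i,D_i),
\qquad
\sum_{i>n}M_i(\theta_i-c)=2K_c(S_n)-\frac{2(1-c)}k.\tag{6}
$$

Let $\bar\theta_2\le\dots\le\bar\theta_k$ be the isotonic regression of $(\theta_i)$ with weights $(M_i)$. We use its standard properties (Barlow et al., 1972, Chapter 1). Its values lie in $[-1,1]$. The sums $T_n=\sum_{i>n}M_i(\bar\theta_i-\theta_i)$ are nonnegative, and they vanish when $n=1$ and when $\bar\theta_n<\bar\theta_{n+1}$. For any nondecreasing sequence $(x_i)$, summation by parts gives

$$
\sum_iM_i(\bar\theta_i-\theta_i)x_i=\sum_{n=2}^{k-1}T_n(x_{n+1}-x_n)\ge0,\tag{7}
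$$

with equality if $x_i$ is a function of $\bar\theta_i$. Taking $x_i=g(D_i)$ yields

$$
\sum_iM_iG(\theta_i,D_i)\le\sum_iM_iG(\bar\theta_i,D_i)\le\sum_iM_iV(\bar\theta_i).
$$

This bound is the supremum over the chamber. Indeed, take a finite set $F\subset[0,\infty)$ and let $D_i$ be the largest maximizer of $G(\bar\theta_i,\cdot)$ on $F$. Since $g$ is nondecreasing, $D_i$ is a nondecreasing function of $\bar\theta_i$. So these contrasts are feasible and give equality in (7). A suitable $F$ brings every $G(\bar\theta_i,D_i)$ arbitrarily close to $V(\bar\theta_i)$.

Finally, the properties of $T_n$ imply

$$
\sum_iM_i(\bar\theta_i-c)_+=\max_{n\in[k]}\sum_{i>n}M_i(\theta_i-c).
$$

Integrate against $\rho$, and use (6) and $\int(1-c)\rho(dc)=V(1)$. ∎

For $c\in[-1,1]$ and fixed $|S|$, the quantity $K_c(S)$ increases with $p(S)$. Ordering the classes by probability therefore attains $\max_SK_c(S)$ for all $c$ at once. If an ordering puts $y$ first, every $S_n$ contains $y$. Consequently

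$$
\mathsf{gap}(\mathbf p,y)\ge2\int\Gamma(c)\,\rho(dc),\qquad\text{where }\ \Gamma(c)=\max_SK_c(S)-\max_{S\ni y}K_c(S).\tag{8}
$$

### B.4 The lower bound

Fix $\mathbf p$ and $y$ with $\epsilon=\max\mathbf p-p_y>0$. Put $W_c(S)=K_c(S)-(1+c)p_y=\alpha_S-c\beta_S$, where

$$
\alpha_S=\frac{p(S)}{|S|}-p_y,\qquad\beta_S=\frac{p(S)}{|S|}+\frac{2(1-p(S))}{|S|+1}+p_y .
$$

Let $R(c)=\max_SW_c(S)$ and $\Phi(c)=(R(c)_+)^2$. On $[0,\infty)$, the function $\Phi$ is continuous, convex and nonincreasing, with $\Phi(0)=\epsilon^2$.

We have $\alpha_S\le\min\{\epsilon,\beta_S\}$ and $1/k\le\beta_S\le1+p_y\le2$. Hence

$$
\Phi(\epsilon/4)\ge\epsilon^2/4,\qquad\Phi(c)=0\ \text{ for }c\ge\min\{1,k\epsilon\}.\tag{9}
$$

**Lemma B.2.** *For $c\in[-1,1)$,*

$$
\Gamma(c)\ge\frac{\Phi(c_+)-\Phi(c_++\epsilon/4)}{2\epsilon}.
$$

*Proof.* The singleton of a most probable class maximizes both $\alpha_S$ and $\beta_S$. So $\Gamma(c)\ge\Gamma(0)$ for $c<0$, and we may assume $c\ge0$. We may also assume $R:=R(c)>0$, since otherwise the right side is zero. Note that $R\le\epsilon$.

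Fix $S\ni y$. We bound $R-W_c(S)$ from below. If $W_c(S)\le0$, then $R-W_c(S)\ge R\ge R^2/(2\epsilon)$, which suffices.

Otherwise $S\ne\{y\}$, so $S=T\cup\{y\}$ with $y\notin T$ and $n=|T|\ge1$. Direct calculation gives $\alpha_S=\frac n{n+1}\alpha_T$ and

$$
\beta_S-\frac n{n+1}\beta_T=\frac{2p_y}{(n+1)(n+2)}+\frac{2(1-p(T))}{(n+1)^2(n+2)}\ge0 .
$$

Thus $W_c(S)\le\frac n{n+1}W$, where $W:=W_c(T)\in(0,R]$. Since $W>0$, we have $p_y<p(T)/n$, and so $\beta_T\le2/n\le4/(n+1)$. Therefore

$$
R-W_c(S)\ge(R-W)+\frac W{n+1}\ge\frac{R^2-W^2}{2\epsilon}+\frac{\beta_TW}4 .
$$

By convexity of $x\mapsto(x_+)^2$,

$$
\Phi(c+\epsilon/4)\ge\big((W-\epsilon\beta_T/4)_+\big)^2\ge W^2-\epsilon\beta_TW/2 .
$$

The last two displays together prove the lemma. ∎

By convexity and (9), $\Phi(c)=\int(s-c)_+\,\nu(ds)$ for $c\ge0$, where $\nu$ is a nonnegative measure on $(0,\min\{1,k\epsilon\}]$. For $s\ge\epsilon/4$ and $c\ge0$,

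$$
(s-c)_+-(s-c-\epsilon/4)_+=\min\{\epsilon/4,(s-c)_+\}\ge\frac{\epsilon}{4s}(s-c)_+ .
$$

Combining (8), Lemma B.2, Tonelli's theorem and (4), we get

$$
\mathsf{gap}(\mathbf p,y)\ge\frac14\int_{s\ge\epsilon/4}\frac{\delta(s)}{s^2}\,s\,\nu(ds)\ge\frac{m_k(\epsilon)}{4\epsilon^2}\,\Phi(\epsilon/4)\ge\frac{m_k(\epsilon)}{16}.
$$

Since $\delta(s)/s$ is nondecreasing and $s\le k\epsilon$ in the definition of $m_k$, we also have $m_k(\epsilon)\ge4\delta(\epsilon/4)/k$. This proves the lower bounds in Theorem 3.2. With (5), it proves the "if" part of Theorem 3.1.

### B.5 The upper bound

Assume $V(0)=0$, so that $\rho$ is concentrated on $[0,1)$. Let $2\le n\le k$ and $0<\epsilon\le1/(n-1)$. Put $a=(1+\epsilon)/n$, and let

$$
\mathbf p=(a,\dots,a,\,a-\epsilon,\,0,\dots,0),
$$

with $a-\epsilon$ in position $n$. Compare the natural ordering with $(n,1,\dots,n-1,n+1,\dots,k)$. Their initial sets of size at least $n$ coincide. For $c\ge0$, the value $K_c([j])$ is nondecreasing in $j\le n-1$. Lemma B.1 therefore gives

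$$
\mathsf{gap}(\mathbf p,n)\le2\int\big(K_c([n-1])-K_c([n])\big)_+\rho(dc)=\frac2n\int\big(\epsilon-c(2a-\epsilon)\big)_+\rho(dc).\tag{10}
$$

For $n=2$, the right side equals $\delta(\epsilon)$. In general $2a-\epsilon\ge1/n$, so the right side is at most $2\delta(n\epsilon)/n^2$ when $n\epsilon\le1$.

*End of the proof of Theorem 3.1.* If $\phi$ is not CC, then $\delta(\epsilon)=0$ for some $\epsilon>0$. By (4), $\rho([-1,\epsilon))=0$, so $V(0)=0$. Now (10) with $n=2$ shows that $\mathcal L^\phi$ is not CC. ∎

*End of the proof of Theorem 3.2.* If $\phi$ is convex, then $h\ge0$ and $V(0)=0$. So (10) gives $\delta_k\le\delta$. It also gives $\delta_k(x)\le2\delta(nx)/n^2$ for all $n\in[k]$ with $nx\le1$.

Let $s$ attain the minimum in $m_k(\epsilon)$. Let $s'$ be the largest of $\epsilon/4,2\epsilon/4,\dots,k\epsilon/4$ that does not exceed $s$. Then $s'\ge s/4$ and $\delta(s')/s'\le\delta(s)/s$, so

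$$
\delta_k(\epsilon/4)\le\frac{\epsilon^2}{8}\cdot\frac{\delta(s')}{s'^2}\le\frac{\epsilon^2}{2}\cdot\frac{\delta(s)}{s^2}=\frac{m_k(\epsilon)}2.\qquad∎
$$

*Proof of Corollary 3.3.* The range of $\mathcal L^\phi$ has a countable dense subset, so near-minimizers of the conditional risk can be chosen measurably. Hence $\mathcal E_{\mathcal L}$ is the expected conditional excess risk. Apply Theorem 3.2 pointwise, and then Jensen's inequality to $\delta(\epsilon/4)/(4k)$ or to $\kappa\epsilon^2/16$. ∎

## Appendix C. Proof of Theorem 4.1

Adding a constant to $\phi$ adds a constant to the loss. So we may assume $\phi(t)\to0$ as $t\to\infty$.

*Structure.* If $v_{(r)}=v_{(r+1)}$, then $E_{r+1,i}=E_{ri}$ for $i<r$, and $E_{r+1,r}=D_r$. So (2) again shows that tie-breaking is irrelevant. Items 1 and 2 follow as before.

Let $\phi$ be convex and differentiable. Then $x\mapsto\phi(x_+)+\phi(-x_+)$ is convex and differentiable, and so is the formula on each chamber. We redo (3) at a tie between ranks $i$ and $i+1$.

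- If $r<i$, the rate is again zero.
- If $r>i+1$, the expressions inside $E_{ri}$ and $E_{r,i+1}$ are equal and change at rates $-i$ and $i+2$. Their weights are $\frac2{i(i+1)}$ and $\frac2{(i+1)(i+2)}$, so the contributions cancel. When $i=1$, the expressions are negative and contribute nothing.
- For $r=i$ and $r=i+1$, the terms with index below $i$ change at opposite rates. The remaining terms contribute $\frac2i\phi'(D)+\frac{2(i-1)}i\phi'(-D)$ and $-\frac2i\sigma-2\phi'(-D)$, which add up to zero.

Thus $J=0$ at every wall. The loss is convex, and by continuity the gradients of adjacent formulas agree on their whole common wall. Any two chambers containing a given point are connected through walls containing that point. Hence the loss is differentiable. Convexity for general $\phi$ follows by mollifying.

As in Appendix A, the template is nonincreasing. So $v_j\le v_l$ implies $\tilde{\mathcal L}^\phi_j(\mathbf v)\ge\tilde{\mathcal L}^\phi_l(\mathbf v)$. Consequently, exchanging two scores so that the more probable class gets the higher one never increases $C_{\mathbf p}$.

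*Necessity.* If $\mathbf p$ is supported on two classes, monotonicity and item 2 show that their gaps equal the binary gaps. So $\phi$ is CC whenever $\tilde{\mathcal L}^\phi$ is.

*Sufficiency.* Let $\phi$ be CC and write $\phi(x)=\phi(0)-\lambda x+\omega(x)$, where $\lambda=-\phi'(0)>0$. Then $\omega$ is convex and nonnegative, and $\omega\le2h(t)$ on $[-t,t]$, with $h$ as in Section B.2.

Let $v_y=\max\mathbf v$, let $j$ be a most probable class, and let $\epsilon=p_j-p_y>0$. After an exchange, $v_j$ is the largest score other than $v_y$. Exchanging $v_j$ and $v_y$ does not increase the risk, so by convexity neither does averaging them. We may therefore assume $v_j=v_y=\max\mathbf v$.

For $t>0$, put $\mathbf v^t=\mathbf v+\frac t2(\mathbf e_j-\mathbf e_y)$. Let $\mu_i$ denote the mean of the top $i$ scores. Then $D_i/(i(i-1))=\mu_{i-1}-\mu_i$ and $D_r/r=\mu_r-v_{(r)}$. So the extension of $x\mapsto x$ is $2(v_{(r)}-\mu_k)$. The affine part of $\phi$ therefore contributes $-\lambda\epsilon t$ to $C_{\mathbf p}(\mathbf v^t)-C_{\mathbf p}(\mathbf v)$.

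Now consider $\omega$, and let $n$ be the rank of $y$ in $\mathbf v^t$. For every label, the terms with index $i>n$ are the same at $\mathbf v$ and $\mathbf v^t$. The top $n$ scores of $\mathbf v^t$ lie in an interval of length $t$, so the terms with $i\le n$ have arguments in $[-kt,kt]$. Their coefficients add up to at most $2$. Hence

$$
C_{\mathbf p}(\mathbf v^t)-C_{\mathbf p}(\mathbf v)\le-\lambda\epsilon t+4h(kt).
$$

Put $\theta=\epsilon/(8k)\le1/2$. Since $g(t)\le\lambda t+h(t)$, we conclude that

$$
\mathsf{gap}(\mathbf p,y)\ge8\sup_{t\ge0}\big\{\theta\lambda t-\tfrac12h(t)\big\}\ge8\sup_{t\ge0}\{\theta g(t)-h(t)\}=8\delta(\theta).\qquad∎
$$

## Appendix D. Proof of Theorem 5.2

### D.1 One-versus-one

The conditional excess risk is a sum of binary excess risks, one for each pair. If it is below a positive threshold depending on $\mathbf p$, then $u_{ij}>0$ whenever $p_i>p_j$. Say that $i$ beats $j$ if $u_{ij}>0$. If $m$ classes share the largest probability, each of them beats at least $k-m$ classes. Every other class beats at most $k-m-1$. So predicting a class with the most wins is a calibrated decoder.

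### D.2 The lower bound

We use only convex, decreasing, CC losses that tend to $0$ at $+\infty$. For each of them, calibration implies:

$(*)$ No sequence is minimizing for both $C_{\mathbf p}$ and $C_{\mathbf p'}$ when $\mathbf p$ and $\mathbf p'$ have different unique modes.

Indeed, every term of such a sequence would be decoded wrongly for at least one of the two.

*Step 1: removing directions of escape.* Discard the indices $r$ with $w_{yr}=0$ for all $y$. Let $\boldsymbol\alpha_r$ be the gradient of $a_r$, and define

$$
Q=\{\mathbf x:\langle\boldsymbol\alpha_r,\mathbf x\rangle\ge0\text{ for all }r\},\qquad I=\{r:\boldsymbol\alpha_r\perp Q\}.
$$

Choose $\mathbf x_0\in Q$ with $\langle\boldsymbol\alpha_r,\mathbf x_0\rangle>0$ for all $r\notin I$. Along $\mathbf u+m\mathbf x_0$, as $m\to\infty$, the terms in $I$ are constant and the other terms tend to zero. So each minimizer for the subcode $I$ yields a minimizing sequence for the full code. By $(*)$, the subcode has no common minimizer for distributions with different unique modes.

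Replace the code by this subcode, and $\mathbb R^d$ by the span of its gradients. This does not increase $d$. If $\langle\boldsymbol\alpha_r,\mathbf x\rangle\ge0$ for all $r\in I$, then $\mathbf x+m\mathbf x_0\in Q$ for large $m$, so all these inner products vanish. Thus every nonzero $\mathbf x$ in the new space has $\langle\boldsymbol\alpha_r,\mathbf x\rangle<0$ for some $r$.

*Step 2: the exponential loss.* Take $\phi_0(t)=e^{-t}$ and $\mathbf p$ in the open simplex, and put $w_r(\mathbf p)=\sum_yp_yw_{yr}>0$. By Step 1, $C_{\mathbf p}$ is coercive with positive definite Hessian. By the analytic implicit function theorem, its minimizer $\mathbf u(\mathbf p)$ is real-analytic in $\mathbf p$. Let $b_r(\mathbf p)=a_r(\mathbf u(\mathbf p))$. For $i<j$, define

$$
Z_{ij}=\{r:\ b_r(\mathbf p)=0\text{ whenever }p_i=p_j\}.
$$

*Step 3: a direction for each pair.* Fix $i<j$ and write $Z=Z_{ij}$. We claim that there is a vector $\mathbf x_{ij}$ such that

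$$
\langle\boldsymbol\alpha_r,\mathbf x_{ij}\rangle=0\ \text{ for }r\notin Z,\qquad
\sum_{r\in Z}w_r(\mathbf p)\langle\boldsymbol\alpha_r,\mathbf x_{ij}\rangle=p_i-p_j\ \text{ for all }\mathbf p.\tag{11}
$$

For $r\notin Z$, analyticity makes the zeros of $b_r$ nowhere dense in the slice $p_i=p_j$. So there is a $\bar{\mathbf p}$ in the open simplex whose modes are exactly $i$ and $j$, with $b_r(\bar{\mathbf p})\ne0$ for all $r\notin Z$. Let $F$ be the finite set of these nonzero values. We add a kink at each of them:

$$
\phi(t)=e^{-t}+\eta\sum_{b\in F}|t-b|\,\chi(t-b).
$$

Here $\chi\ge0$ is smooth and equals $1$ near $0$. Its support is so small that the summands have disjoint compact supports that avoid $0$. For small $\eta>0$, the function $\phi$ is convex and decreasing. It equals $e^{-t}$ near $0$ and for large $t$, so it is CC and tends to $0$. At $b\in F$, its subdifferential is $-e^{-b}+[-\eta,\eta]$.

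Put $\bar{\mathbf u}=\mathbf u(\bar{\mathbf p})$. Let $\boldsymbol\gamma_y$ be the gradient at $\bar{\mathbf u}$ of the $y$-th loss built from $\phi_0$, so that $\sum_y\bar p_y\boldsymbol\gamma_y=0$. For the loss built from $\phi$,

$$
\partial C_{\mathbf p}(\bar{\mathbf u})=\sum_yp_y\boldsymbol\gamma_y+\sum_{r\notin Z}[-\eta,\eta]\,w_r(\mathbf p)\,\boldsymbol\alpha_r .
$$

Let $N=\operatorname{span}\{\boldsymbol\alpha_r:r\notin Z\}$. For $\mathbf p$ near $\bar{\mathbf p}$, the last sum contains a fixed neighborhood of $0$ in $N$.

Suppose some $\mathbf q\in\mathbb R^k$ has $\sum_yq_y\boldsymbol\gamma_y\in N$ and $q_i\ne q_j$. After subtracting a multiple of $\bar{\mathbf p}$, we may assume $\sum_yq_y=0$. Then $\bar{\mathbf u}$ minimizes both $C_{\bar{\mathbf p}+s\mathbf q}$ and $C_{\bar{\mathbf p}-s\mathbf q}$ for small $s>0$. These distributions have different unique modes, which contradicts Step 1.

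Hence the functional $\mathbf q\mapsto q_j-q_i$ factors through the map $\mathbf q\mapsto\sum_yq_y\boldsymbol\gamma_y \bmod N$. That is, some $\mathbf x_{ij}\perp N$ satisfies $\sum_yq_y\langle\boldsymbol\gamma_y,\mathbf x_{ij}\rangle=q_j-q_i$ for all $\mathbf q$. Since $b_r(\bar{\mathbf p})=0$ for $r\in Z$, we have

$$
\langle\boldsymbol\gamma_y,\mathbf x_{ij}\rangle=-\sum_{r\in Z}w_{yr}\langle\boldsymbol\alpha_r,\mathbf x_{ij}\rangle .
$$

This proves (11).

*Step 4: the directions are independent.* Optimality of $\mathbf u(\mathbf p)$ for $\phi_0$ means that $\sum_rw_r(\mathbf p)e^{-b_r(\mathbf p)}\boldsymbol\alpha_r=0$. Take the inner product with $\mathbf x_{ij}$ and subtract the result from (11):

$$
\sum_{r\in Z_{ij}}w_r(\mathbf p)\big(1-e^{-b_r(\mathbf p)}\big)\langle\boldsymbol\alpha_r,\mathbf x_{ij}\rangle=p_i-p_j .
$$

Differentiate along the simplex at the uniform distribution, where $b_r=0$ for all $r\in Z_{ij}$. The right side has nonzero differential. So there is an index $r(ij)\in Z_{ij}$ such that $\langle\boldsymbol\alpha_{r(ij)},\mathbf x_{ij}\rangle\ne0$ and $b_{r(ij)}$ has nonzero differential at that point.

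This index lies in no other set $Z_{i'j'}$. Otherwise its differential would vanish on two distinct hyperplanes of the tangent space, and would be zero. By (11), the square matrix with entries $\langle\boldsymbol\alpha_{r(ij)},\mathbf x_{i'j'}\rangle$ is therefore diagonal and nonsingular. The $k(k-1)/2$ vectors $\mathbf x_{ij}$ are linearly independent, so $d\ge k(k-1)/2$. ∎
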